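# A sharp threshold for testing additive integrality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $g$ be the largest difference, over all right-hand sides, between the value of an integer program in standard form and that of its linear relaxation. For a fixed number of constraints, it is known that $g<1$ can be tested in polynomial time and that testing $g<2$ is NP-hard. We locate the transition. Testing $g\le 1$ is still polynomial, whereas testing $g\le\theta$ is $\Pi_2^p$-complete for every rational $\theta>1$, even with one constraint. If the dual polyhedron is integral, or its vertices have bounded denominators, then every constant bound can be tested in polynomial time for a fixed number of constraints. Under the Exponential Time Hypothesis, the exponent of our algorithm is optimal up to a constant factor. When the number of constraints is not fixed, it is NP-hard to distinguish $g\le1$ from $g>2^{(\log n)^{1-\varepsilon}}$, where $n$ is the number of variables, even for the all-one objective.

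**Mathematics Subject Classification** 90C10 · 52C07 · 68Q17 · 68Q25

## 1 Introduction

Let $A$ be an integral $d\times n$ matrix of rank $d$ and let $c$ be an integral vector. For an integral right-hand side $b$, consider the integer program and its linear relaxation,

$$\mathrm{IP}(b)=\min\{c^Tx: Ax=b,\ x\ge0\text{ integral}\},\qquad \mathrm{LP}(b)=\min\{c^Tx: Ax=b,\ x\ge0\}.$$

Throughout, the *dual polyhedron* $Q=\{y: y^TA\le c^T\}$ is assumed to be non-empty. The worst error of the relaxation is

$$g(A,c)=\sup\{\mathrm{IP}(b)-\mathrm{LP}(b): b\in\operatorname{cone}(A)\cap\mathbb Z^d\},$$

where an infeasible integer program has value $\infty$.

The condition $g<1$ is the *integer rounding property* of Baum and Trotter [2]. When it holds, the integer program can be solved in polynomial time [16, Theorem 22.15]. Recognizing it is coNP-complete [14], but Cook, Lovász and Schrijver [4] gave a polynomial test for fixed $d$.

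Eisenbrand, Hähnle, Pálvölgyi and Shmonin [7] studied the weaker condition that $\mathrm{IP}(b)\le\lceil\mathrm{LP}(b)\rceil+\gamma$ for all $b$, where $\gamma$ is an integer. This is the condition $g<\gamma+1$. They proved that testing it is NP-hard already for $d=\gamma=1$, and that it is polynomial for fixed $d$ and $\gamma$ if $c$ is the all-one vector $\mathbf 1$.

So, for fixed $d$, the condition $g<1$ is easy to test and $g<2$ is hard. But $g$ is a rational number. *Where between one and two does the hardness begin, and what causes it?*

This range contains natural examples. If the columns of $A$ are the matchings of a graph, then $g(A,\mathbf 1)\le1$ by the Goldberg–Seymour theorem [3]. For the Petersen graph equality holds, so the integer rounding property fails.

### 1.1 Contribution of this paper

The answer depends on the vertices of $Q$. For a vertex $y$, let $q_y$ be the least positive integer such that $q_yy$ is integral, and let $q$ be the largest of the $q_y$. For a rational number $\theta\ge1$, put

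$$t=\lfloor(\theta-1)q\rfloor+1. \tag{1}$$

We prove the following.

**(a)** For every objective $c$, one can test whether $g\le\theta$ in time $n^{O(dt)}$ times a polynomial in the input length. For fixed $d$, the test for $g\le1$ is therefore polynomial, however large $q$ is. For fixed $d$ and bounded $q$, for instance for integral or half-integral $Q$, the test is polynomial for every constant $\theta$.

**(b)** For every rational $\theta>1$, the test is $\Pi_2^p$-complete, even for $d=1$. Under the Exponential Time Hypothesis (ETH), the exponent $dt$ in (a) is optimal up to a constant factor, for all $d,q,\theta$ with $dt$ above an absolute constant.

**(c)** Two other properties change at the same value. If $d$ is fixed and $g\le1$, then an integral solution of value at most $\mathrm{LP}(b)+1$ can be found in polynomial time. Moreover, adding polynomially many redundant inequalities to the description of $Q$ yields the integer rounding property. If we only know $g\le\theta$ for some $\theta>1$, then, even for $d=1$, reaching $\mathrm{LP}(b)+\theta$ is NP-hard and exponentially many inequalities may be needed.

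**(d)** If $d$ is part of the input, testing $g\le1$ is $\Pi_2^p$-complete. For each $\varepsilon>0$ it is also NP-hard to find an integral solution of value at most $\mathrm{LP}(b)+2^{(\log n)^{1-\varepsilon}}$, even when it is promised that $g\le1$, that $Q$ is integral and that $c=\mathbf 1$.

The proof of (a) has two steps. First we show that if $g\le\theta$, then every minimal vector that has to be checked is a sum of at most $(d+1)t$ generators of an associated cone, modulo its lineality space. Then we compare the list of short sums with the integral points of certain parallelepipeds. The lower bounds in (b) come from a single reduction, in which $Q$ is a scaled standard simplex.

### 1.2 Related work

The closest results are those of [4] and [7]. From both we take the idea of using bases that maximize the sum of the coefficients. The algorithm of [7] is efficient under a hypothesis on short representations, called property B, which is verified there for $c=\mathbf 1$ and, in a variant, for $\gamma=0$. Lemma 1 below gives short representations without any assumption on $c$.

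Hoşten and Sturmfels [10] and Eisenbrand and Shmonin [8] compute the gap over the integer-feasible right-hand sides when the number of *variables* is fixed. Aliev [1] proved NP-hardness for the gap of group problems.

Matsubara [12] showed that the Frobenius problem is complete for the second level of the polynomial hierarchy. With the reduction of [7], this already gives $\Pi_2^p$-hardness of testing $g<2$. Our digit encoding in Lemma 2 is a variant of his, which builds on work of McLoughlin [13]. Grouping the variables to obtain an ETH bound is a standard device; see [15]. Our reduction adds exact control of $d$, $q$ and $\theta$.

Section 5 uses the idea that one solution of a covering problem can repair every parity pattern. Guruswami, Micciancio and Regev [9] used this idea for the covering radius of codes.

### 1.3 Some basic definitions and notation

Let $a_1,\dots,a_n$ be the columns of $A$, where we assume $n\ge2$. The *generators* are the vectors

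$$v_0=(1,0),\qquad v_j=(c_j,a_j)\quad(j=1,\dots,n)$$

in $\mathbb Z^{d+1}$. Their cone and their integer cone are

$$K=\{(\alpha,b): b\in\operatorname{cone}(A),\ \alpha\ge\mathrm{LP}(b)\},\qquad S=\{(\alpha,b)\in\mathbb Z^{d+1}:\alpha\ge\mathrm{IP}(b)\}.$$

The integer rounding property says that $S=K\cap\mathbb Z^{d+1}$. By Farkas' lemma, $(\alpha,b)\in K$ if and only if $b^Ty\le\alpha$ is valid for $Q$. Hence $K$ depends only on $Q$. We write $L=K\cap(-K)$ for its lineality space.

For $b\in\operatorname{cone}(A)$, duality gives $\mathrm{LP}(b)=\max y^Tb$, where $y$ ranges over the vertices of $Q$. In particular, a finite value of $g$ is attained and has denominator at most $q$.

## 2 Deep vectors

Let $\theta\ge1$. We call an integral vector $(\alpha,b)\in K$ *deep* if $\alpha>\mathrm{LP}(b)+\theta-1$. The following is the analogue, for rational bounds, of the characterization by relaxed Hilbert bases in [7].

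**Theorem 1** *One has $g(A,c)\le\theta$ if and only if every deep vector belongs to $S$.*

*Proof* For an integral $b\in\operatorname{cone}(A)$, the least $\alpha$ for which $(\alpha,b)$ is deep is $\lfloor\mathrm{LP}(b)+\theta\rfloor$. So all deep vectors with this $b$ lie in $S$ exactly when $\mathrm{IP}(b)\le\lfloor\mathrm{LP}(b)+\theta\rfloor$. □

The next lemma is the source of the threshold. A summand that cannot be dropped from a deep vector is needed for some facet of $K$, and only $t$ summands can lie off that facet.

**Lemma 1** *Let $z=\lambda+u_1+\dots+u_k$ be deep, where $\lambda\in L$ and $u_1,\dots,u_k\in K$ are integral. If none of the vectors $z-u_i$ is deep, then $k\le(d+1)t$.*

*Proof* For a vertex $y$ of $Q$, define $f_y(\alpha,b)=q_y(\alpha-y^Tb)$. This linear form is integral on $\mathbb Z^{d+1}$, non-negative on $K$ and zero on $L$. An integral vector of $K$ is deep if and only if $f_y$ exceeds $(\theta-1)q_y$ on it for every vertex $y$.

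Each $z-u_i$ lies in $K$ and is not deep. So there is a vertex $y$ for which the form $f_i:=f_y$ satisfies

$$f_i(z-u_i)\le(\theta-1)q_y<f_i(z).$$

It follows that $f_i(u_i)>0$ and, by integrality, that $\sum_{j\ne i}f_i(u_j)\le t-1$. Thus the set $N_i=\{j:f_i(u_j)>0\}$ contains $i$ and has at most $t$ elements.

Choose indices $i_1,i_2,\dots,i_m$ for as long as possible, taking $i_s$ outside $N_{i_1}\cup\dots\cup N_{i_{s-1}}$. At the end these sets cover all indices, so $k\le mt$. The $m\times m$ matrix with entries $f_{i_r}(u_{i_s})$ is triangular with positive diagonal. Hence $u_{i_1},\dots,u_{i_m}$ are linearly independent, and $m\le d+1$. □

## 3 Hardness above the threshold

We reduce from the problem of deciding a formula $\Phi=\forall u\,\exists u'\,\varphi(u,u')$, where $\varphi$ is in conjunctive normal form with at most three literals per clause. This problem is $\Pi_2^p$-complete [17].

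We may assume that each variable occurs in at most three clauses. To achieve this, replace its occurrences by new existential variables, and tie these to the original variable by a cycle of implications. By the same transformation and the sparsification lemma [11], ETH gives an $\eta>0$ such that satisfiability of these restricted formulas with $N$ variables cannot be decided in time $O(2^{\eta N})$.

**Lemma 2** *Let the variables of $\Phi$ be partitioned into $k$ possibly empty groups of size at most $s$. Assume that each universal variable forms a group by itself, different from the first group. In time $2^{O(s)}$ times a polynomial in $k$ and the length of $\Phi$, one can construct an integer $M$ and a set $X\subseteq\{0,\dots,M-1\}$ with $0,1\in X$ such that:*

1. *if $\Phi$ is true, then each of $0,\dots,M-1$ is a sum of $k$ elements of $X$, repetitions allowed;*
2. *if $\Phi$ is false, then some integer is not congruent modulo $M$ to any such sum. If there are no universal variables, $M-1$ is such an integer.*

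*Proof* Let $m$ be the number of clauses and put $M=(k+2)^k4^m$. We write numbers in mixed radix. The $k$ lowest digits have radix $k+2$ and correspond to the groups, starting with the first. The other $m$ digits have radix 4 and correspond to the clauses.

For each group and each truth assignment $\sigma$ to its variables, we put into $X$ all numbers with the following digits.

- The digit of this group is arbitrary, unless the group is a universal variable. In that case it equals $k+1$ if $\sigma$ sets the variable to true, and is any of $0,\dots,k$ otherwise.
- The digits of the clauses containing a literal made true by $\sigma$ are arbitrary.
- All other digits are zero.

Then $|X|\le k(k+2)2^s4^{3s}$, and the first group supplies 0 and 1.

Suppose that $\Phi$ is true, and let $0\le v<M$. Set a universal variable to true exactly when its digit in $v$ is $k+1$, and extend this to a satisfying assignment. Give each group its own digit of $v$, and give each clause digit to one group that satisfies the clause. This writes $v$ as a sum of $k$ elements of $X$.

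Suppose that some assignment to the universal variables has no satisfying extension. Let $v$ have digit $k$ at the universal variables that are false, and the largest possible digit everywhere else. Assume that a sum of $k$ elements of $X$ is congruent to $v$.

When $k$ numbers are added, every carry is at most $k-1$. Each group digit of $v$ is at least $k$, so it is non-zero in some summand. A summand has at most one non-zero group digit. Hence there is exactly one summand from each group, and the group digits produce no carries. The summands therefore define an extension of the given universal assignment, and this extension violates some clause.

Each clause digit is non-zero in at most three summands, so the carries among these digits are at most 2. The digit of the violated clause is zero in every summand. In the sum it is thus at most 2, whereas in $v$ it is 3. This is a contradiction. □

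**Lemma 3** *Let $d,q$ be positive integers, let $\theta\ge1$, and define $t$ by (1). Apply Lemma 2 with $k=dt$. Then the system*

$$\begin{aligned} qx\,\mathbf 1^Ty-y_i&\le x &&(x\in X,\ i=1,\dots,d),\\ qM\,\mathbf 1^Ty&\le M \end{aligned}\tag{2}$$

*describes the simplex $\{y\in\mathbb R^d: y\ge0,\ \mathbf 1^Ty\le1/q\}$. It satisfies $g\le\theta$ if and only if $\Phi$ is true.*

*Proof* The inequalities with $x=0$ and the last inequality define the simplex, and they imply the others.

We use the unimodular change of coordinates

$$(\alpha,b)\mapsto(\alpha;h),\qquad h=q\alpha\mathbf 1-b. \tag{3}$$

Since $\mathrm{LP}(b)=\max\{0,b_1/q,\dots,b_d/q\}$, we have

$$\alpha-\mathrm{LP}(b)=\min\{\alpha,h_1/q,\dots,h_d/q\}. \tag{4}$$

Thus an integral vector is deep if and only if $\alpha>\theta-1$ and $h\ge t\mathbf 1$.

The generators become $(x;e_i)$, $(M;0)$ and $v_0=(1;q\mathbf 1)$. The last one is a sum of the others, because $0,1\in X$. So $(\alpha;h)\in S$ if and only if $h\ge0$ and $\alpha$ is a sum of $\mathbf 1^Th$ elements of $X$ and a non-negative multiple of $M$.

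A deep vector has $\alpha\ge0$ and $\mathbf 1^Th\ge k$. If $\Phi$ is true, it lies in $S$ by Lemma 2, after padding with zeros. If $\Phi$ is false, take a large $\alpha$ in the missing residue class. Then $(\alpha;t\mathbf 1)$ is deep and not in $S$. Theorem 1 completes the proof. □

**Theorem 2** *Let $\theta\ge 1$ be a fixed rational number.*

1. *If $\theta>1$, testing $g\le\theta$ is $\Pi_2^p$-complete for $d=1$.*
2. *If $d$ is part of the input, testing $g\le\theta$ is $\Pi_2^p$-complete, even if $Q$ is the standard simplex.*
3. *If $\theta>1$, it is NP-hard to find an integral solution of value at most $\mathrm{LP}(b)+\theta$, even for $d=1$ and under the promise that $g\le\theta$.*
4. *Assume ETH. There are absolute constants $\delta>0$ and $k_0$ such that, for all fixed $d,q$ with $dt\ge k_0$, no algorithm tests $g\le\theta$ in time $O(\ell^{\,\delta dt})$ on inputs of length $\ell$ with these parameters.*

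*Proof* We first show membership in $\Pi_2^p$. Let $x$ be an optimal basic solution for $b$, and put $b'=b-A\lfloor x\rfloor$. Then

$$\mathrm{LP}(b)=\mathrm{LP}(b')+c^T\lfloor x\rfloor,\qquad \mathrm{IP}(b)\le\mathrm{IP}(b')+c^T\lfloor x\rfloor.$$

So it suffices to check right-hand sides $b'$ of polynomial size. For each of them, $\mathrm{IP}(b')\le\mathrm{LP}(b')+\theta$ is an NP statement.

Let $\Phi$ have $N$ variables. For part 1, take $d=1$ and $q=\lceil N/(\theta-1)\rceil$. For part 2, take $q=1$ and $d=N+1$. In both cases $N<k=O(N)$, so we can use groups of size at most one and leave the first group empty. Lemma 3 is then a polynomial reduction.

For part 3, use the reduction of part 1 with no universal variables. Let $b$ correspond under (3) to $(\alpha;t)$, where $\alpha=(t+1)M-1$. By (4), $\alpha-\mathrm{LP}(b)=t/q$, which lies in $(\theta-1,\theta]$. Hence $\alpha=\lfloor\mathrm{LP}(b)+\theta\rfloor$. If $\varphi$ is satisfiable, the promise holds and a solution of value at most $\alpha$ exists. Otherwise no such solution exists, by Lemma 2. Running the supposed algorithm for its time bound and checking its output would therefore decide satisfiability.

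For part 4, again take no universal variables, and use $k=dt$ groups of size at most $\lceil N/k\rceil$. Both the length of (2) and the time to construct it are at most $2^{CN/k}\operatorname{poly}(N)$, where $C$ is an absolute constant. Put $k_0=2C/\eta$ and $\delta=\eta/(2C)$. The supposed algorithm would decide satisfiability in time $2^{\eta N/2}\operatorname{poly}(N)$, contradicting ETH. □

The next lower bound needs no complexity assumption.

**Theorem 3** *For all $\theta>1$ and $m\ge1$, there is an interval $Q\subseteq\mathbb R$ that has a description by $m+2$ inequalities with $g\le\theta$, while every description with the integer rounding property has more than $2^m$ inequalities.*

*Proof* Choose an integer $p$ with $(\theta-1)(p-1)\ge m$, and consider the system

$$(px-1)y\le x\qquad(x=0,1,2,4,\dots,2^m).$$

In the coordinates $(\alpha;h)$ with $h=p\alpha-b$, the generators are the vectors $(x;1)$ and $v_0=(1;p)$. Thus $K=\{(\alpha;h):0\le\alpha\le2^mh\}$.

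A deep vector lies in $(\theta-1)v_0+K$. It therefore satisfies $\alpha\ge0$ and

$$2^mh-\alpha\ge(\theta-1)(2^mp-1)\ge m2^m.$$

So $\alpha$ is a sum of at most $h-m$ copies of $2^m$ and at most $m$ smaller powers of two. Padding with zeros shows that $(\alpha;h)\in S$. Hence $g\le\theta$.

Every non-zero integral vector of $K$ has $h\ge1$. So none of the $2^m+1$ integral vectors of $K$ with $h=1$ is a sum of two non-zero ones. They all differ from $v_0$, since $p\ge2$. Each of them must therefore occur as an inequality in any description with the integer rounding property. □

## 4 The case of small gaps or small denominators

**Theorem 4** *Given $A$, $c$ and a rational $\theta\ge1$, one can decide whether $g(A,c)\le\theta$ in time $n^{O(dt)}$ times a polynomial in the input length. If the answer is yes, then within the same bound one can*

1. *find, for a given integral $b\in\operatorname{cone}(A)$, an integral solution of value at most $\mathrm{LP}(b)+\theta$;*
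2. *add $n^{O(dt)}$ redundant inequalities to $y^TA\le c^T$ so that the resulting system has the integer rounding property.*

We begin by reducing the test to finitely many parallelepipeds. The number $q$ can be computed by enumerating the bases of $A$. Let $r$ be the denominator of $\theta$, and put

$$w=\Bigl(\theta-1+\frac1{rq}\Bigr)v_0.$$

For integral $(\alpha,b)\in K$, the number $\alpha-\mathrm{LP}(b)-(\theta-1)$ has denominator at most $rq$. So the deep vectors are exactly the integral vectors of $w+K$.

The space $L$ is a face of $K$, and so it is the cone of the generators that it contains. These generators satisfy a linear relation whose coefficients are all positive integers. Their integer cone is thus a lattice $\Lambda\subseteq S$ that spans $L$. Let $W$ be a basis matrix of $\Lambda$, and let $U$ be the matrix of the generators outside $L$. All of this can be computed in polynomial time by linear programming and the Hermite normal form [16]. If $K$ is pointed, then $W$ is empty.

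Let $U'$ consist of columns of $U$ such that $B=(U'\ W)$ is square and non-singular. Let $f_B$ be the linear form that is 1 on the columns of $U'$ and 0 on those of $W$. We call $B$ *good* if $f_B\ge1$ on all columns of $U$. In this case $f_B\ge0$ on $K$.

The good matrices are the dual feasible bases of the linear program

$$\max\{\mathbf 1^Tx: Ux+W\xi=v,\ x\ge0,\ \xi\text{ free}\}.$$

This program is feasible for $v\in K$. It is bounded, because $Ux\in L$ and $x\ge0$ force $x=0$. By taking an optimal basis, we can write every $v\in K$ as

$$v=U'x+W\xi,\qquad x\ge0,\quad (U'\ W)\text{ good}. \tag{5}$$

For good $B$, define

$$T_B=\bigl(w+B\,[0,1)^{d+1}\bigr)\cap\mathbb Z^{d+1}.$$

Let $V$ be the set of all sums of at most $(d+1)t+d$ columns of $U$, repetitions allowed. Then $|V|\le(n+2)^{(d+1)t+d}$.

**Lemma 4** *One has $g\le\theta$ if and only if $T_B\subseteq V+\Lambda$ for every good $B$.*

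*Proof* Assume that the inclusions hold, and let $z$ be deep. Write $z-w$ as in (5). The vector $z'=z-U'\lfloor x\rfloor-W\lfloor\xi\rfloor$ lies in $T_B$, and hence in $S$. It follows that $z\in S$, and Theorem 1 gives $g\le\theta$.

Conversely, let $g\le\theta$ and $z\in T_B$. Then $z$ is deep, so it is the sum of a vector of $\Lambda$ and some columns of $U$. Delete these columns one at a time, for as long as some deletion leaves a deep vector. By Lemma 1, at most $(d+1)t$ columns remain.

Each deletion lowers $f_B$ by at least one, and the final vector still lies in $w+K$. The number of deletions is therefore at most $f_B(z-w)$, which is less than $d+1$. Hence $z\in V+\Lambda$. □

*Proof of Theorem 4* List $V$ and the at most $(n+1)^{d+1}$ good matrices. For each good $B$, the set $T_B$ is a system of representatives of $\mathbb Z^{d+1}/B\mathbb Z^{d+1}$. The Hermite normal form of $B$ allows us to list representatives $z$ with polynomial delay. The map $z\mapsto z-B\lfloor B^{-1}(z-w)\rfloor$ moves them into $T_B$.

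For each point produced, we test membership in $V+\Lambda$ by $|V|$ lattice membership tests, and we stop at the first failure. The points of $T_B$ are pairwise incongruent modulo $\Lambda$. So at most $|V|$ of them pass, and at most $|V|+1$ are ever produced. This gives the running time. Correctness follows from Lemma 4.

For part 1, apply the first paragraph of the proof of Lemma 4 to the deep vector $(\lfloor\mathrm{LP}(b)+\theta\rfloor,b)$. This expresses it by columns of $U$ and a vector of $\Lambda$. Write the latter as an integral combination of the generators in $L$. Adding a multiple of their positive relation makes the coefficients non-negative. The coefficients of $v_1,\dots,v_n$ now form the required solution.

For part 2, note that $|\det B|=|T_B|\le|V|$ for every good $B$. The unshifted parallelepiped $B[0,1)^{d+1}$ also contains exactly $|\det B|$ integral points. Add all these points as generators, for all good $B$. They lie in $K$, so $Q$ does not change. By (5), every integral vector of $K$ is in the new integer cone. □

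**Corollary 1** *Let $d$ be fixed.*

1. *For any given rational $\theta\le1$, one can test $g\le\theta$ in polynomial time.*
2. *If $q$ is bounded and $\gamma$ is a fixed positive integer, one can test in polynomial time whether $\mathrm{IP}(b)\le\lceil\mathrm{LP}(b)\rceil+\gamma$ for all integral $b\in\operatorname{cone}(A)$.*

*Proof* For $\theta=1$ we have $t=1$. For $\theta<1$ the integer rounding property is necessary, and it can be tested by [4]. If it holds, then $g=1-1/q$. Indeed, the normal cone of a vertex $y$ is full-dimensional, so on its integral points $y^Tb$ takes every value of $\frac1{q_y}\mathbb Z$ modulo 1.

The condition in part 2 is equivalent to $g\le\gamma+1-1/q$, and for this bound $t=\gamma q$. □

Unlike the integer rounding property, the condition $g\le1$ does not make the integer program itself easy.

**Proposition 1** *Computing $\mathrm{IP}(b)$ is NP-hard, even if $d=2$, $Q$ is the standard triangle and $g\le1$.*

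*Proof* Take $k,M,X$ from Lemma 2, with no universal variables and groups of size one. Use the coordinates (3) with $d=2$ and $q=1$, and take the generators

$$(0;k+1,0),\qquad(0;0,k+1),\qquad(1;i,j)\quad(0\le i,j\le k),$$

$$\bigl(0;\,(k+1)x+1,\,(k+1)(M-x)\bigr)\quad(x\in X).$$

Their cone is the non-negative orthant, so $Q$ is the standard triangle. The first line generates all non-negative integral vectors with $\alpha\ge1$. Hence $g\le1$.

Consider the vector $\bigl(0;\,(k+1)(M-1)+k,\,(k+1)(kM-M+1)\bigr)$. Its coordinate $h_1$ is $k$ modulo $k+1$, so any representation uses at least $k$ generators from the second line. The value of $h_1+h_2$ then leaves room for no others. The vector thus lies in $S$ if and only if $M-1$ is a sum of $k$ elements of $X$, that is, if and only if $\varphi$ is satisfiable. □

## 5 The case of all-one objectives in variable dimension

For all-one objectives and for integral polyhedra, every constant bound on the gap can be tested when $d$ is fixed. We now show that, when $d$ varies, the two restrictions together do not even allow a rough approximation.

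**Theorem 5** *Let $\varepsilon>0$. Given a matrix $A$ with entries in $\{0,\pm1,2\}$ such that $\{y:y^TA\le\mathbf 1^T\}$ is integral, and an integral $b\in\operatorname{cone}(A)$, it is NP-hard to distinguish between the following cases for the objective $c=\mathbf 1$:*

1. $g(A,\mathbf 1)\le1$;
2. $\mathrm{IP}(b)>\mathrm{LP}(b)+2^{(\log n)^{1-\varepsilon}}$.

This implies the second statement of (d), since the output of a rounding algorithm can be checked. We first reduce the objective to $\mathbf 1$.

**Lemma 5** *If $c\ge\mathbf 1$, one can construct a matrix $A'$ with $\mathbf 1^Tc$ columns such that $g(A',\mathbf 1)=g(A,c)$. Its entries are those of $A$ together with $0,\pm1$. The right-hand side $(b,0)$ for $A'$ has the same two optimal values as $b$ for $A$. If the finite LP values of $(A,c)$ at integral right-hand sides are all integers, the same holds for $(A',\mathbf 1)$.*

*Proof* For each variable $x_j$, introduce $c_j-1$ non-negative copies $x_{j,l}$ and equations $x_{j,l}-x_j=\beta_{j,l}$. Give all variables cost one.

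Fix an integral right-hand side and eliminate the copies. The objective becomes $c^Tx$ plus an integer. The non-negativity conditions become $x\ge\underline x$, where $\underline x_j$ is the largest of $0$ and the numbers $-\beta_{j,l}$. Translating by $\underline x$ gives the original program with right-hand side $b-A\underline x$. Both optimal values are shifted by the same integer, which is zero if $\beta=0$. □

We use the following PCP theorem of Dinur, Fischer, Kindler, Raz and Safra [5]; see also [6, Theorem 1.5].

**Theorem 6** *For every $\varepsilon'>0$ there are a constant $\kappa$ and a polynomial reduction from satisfiability to constraint systems with the following properties. Each constraint involves at most $\kappa$ variables, and the alphabet $\Sigma$ has polynomial size. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula of length $N$, no assignment satisfies more than a fraction $\delta=2^{-(\log N)^{1-\varepsilon'}}$ of the constraints.*

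*Proof of Theorem 5* We may assume $\varepsilon<1$. Apply Theorem 6 with $\varepsilon'=\varepsilon/2$, and put $R=\lfloor(2\delta)^{-1/\kappa}\rfloor$. Let the system have $\nu$ variables and $m$ constraints. By repeating all constraints equally often, we may assume $m>2R$. Let $O_i$ be the set of assignments to the variables of constraint $i$ that satisfy it.

Consider the problem of minimizing $\sum_iz_i$ over non-negative $r,z,x,p,s$ subject to

$$2r_i+z_i+\sum_{o\in O_i}x_{i,o}=\beta_i, \tag{6}$$

$$\sum_{o\in O_i:\ o(u)=\sigma}x_{i,o}-p_{u,\sigma}+s_{i,u,\sigma}=\beta_{i,u,\sigma}, \tag{7}$$

$$\sum_{\sigma\in\Sigma}p_{u,\sigma}-\sum_{i=1}^mz_i+s_u=\beta_u. \tag{8}$$

There is one equation (6) for each constraint $i$, and one equation (8) for each variable $u$. There is one equation (7) for each constraint $i$, each variable $u$ of that constraint and each $\sigma\in\Sigma$. The columns of $r$ and $s$ show that the matrix has full row rank.

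*The linear program.* Let $\beta$ be integral and such that the relaxation is feasible. Put

$$\pi_{u,\sigma}=\max\Bigl\{0,\ \max_i(-\beta_{i,u,\sigma})\Bigr\},\qquad Z=\max\Bigl\{0,\ \max_u\Bigl(\sum_\sigma\pi_{u,\sigma}-\beta_u\Bigr)\Bigr\}.$$

Every solution has $p\ge\pi$ by (7), and so $\sum_iz_i\ge Z$ by (8). From (6) we get $\beta_i\ge0$ and $\sum_i\beta_i\ge Z$.

Choose integers $0\le z_i\le\beta_i$ with sum $Z$, and set $x=0$, $p=\pi$ and $r_i=(\beta_i-z_i)/2$. The resulting slacks are non-negative integers. Hence $\mathrm{LP}(\beta)=Z$ is an integer, and we have an optimal solution in which only the $r_i$ can be fractional.

*The satisfiable case.* Let $\sigma^*$ be a satisfying assignment. Suppose that some $r_i$ in the above solution are fractional, and lower each of them by $1/2$. For one of these indices $i$, raise $z_i$ by one. For each of the others, set $x_{i,o}=1$, where $o$ is the restriction of $\sigma^*$ to constraint $i$. Finally, raise $p_{u,\sigma^*(u)}$ by one for every $u$.

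The equations (6) still hold, and no slack in (7) or (8) has to decrease. We obtain an integral solution of value $Z+1$. Since $\beta$ was arbitrary, $g\le1$.

*The unsatisfiable case.* Let $\beta^*$ be 1 in (6) and 0 in (7) and (8). Then $\mathrm{LP}(\beta^*)=0$. Suppose that there is an integral solution of value at most $R$. By (8), each list $\Sigma_u=\{\sigma:p_{u,\sigma}\ge1\}$ has at most $R$ elements. By (6), at least $m-R>m/2$ constraints have $x_{i,o}=1$ for some $o\in O_i$. By (7), all values of such an $o$ lie in the lists.

Now choose a value independently and uniformly from each non-empty list, and give the remaining variables arbitrary values. The expected fraction of satisfied constraints exceeds $R^{-\kappa}/2\ge\delta$, a contradiction. Hence $\mathrm{IP}(\beta^*)>R$.

*The all-one objective.* Add to the objective the left-hand sides of all equations (6), (7) and (8), with multipliers $(m+1)\nu+1$, $1$ and $m+1$, respectively. All cost coefficients become positive integers of polynomial magnitude. For every integral $\beta$, the two optimal values change by the same integer.

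Lemma 5 now gives an instance with objective $\mathbf 1$ and $n=N^{O(1)}$ columns. Its finite LP values at integral right-hand sides are integers, so its dual polyhedron is integral [16, Corollary 22.1a]. Finally, $\log R=\Theta((\log N)^{1-\varepsilon/2})$, which exceeds $(\log n)^{1-\varepsilon}$ for large $N$. □
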